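# Adaptive Integration of Lipschitz Functions on Graphs and Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baran, Demaine and Katz showed that a Lipschitz function on an interval can be integrated with only a logarithmic factor more samples than the best deterministic algorithm tailored to that function. They asked what happens beyond one dimension. We show that the phenomenon is governed by excluded minors. Let the domain be any connected $n$-vertex graph, with arbitrary edge lengths and an arbitrary probability measure, and let $h$ be the order of its largest clique minor. We give a deterministic polynomial-time algorithm that integrates to within $\epsilon$ using $O(h\sqrt{\log h}\cdot\mathrm{DOPT}\cdot\log(n/\epsilon))$ samples. Here DOPT is the cost of the best tailored deterministic algorithm at a slightly smaller error, and this slack is necessary. A factor $\Omega(h)$ is unavoidable on every graph, so $h$ determines the price of adaptivity up to logarithmic factors. The overhead is a single logarithm on planar graphs, on every proper minor-closed class, and on every fixed polyhedral surface. For fixed $h$ we also give a randomized algorithm that uses $O(\mathrm{ROPT}^2+\mathrm{ROPT}\cdot\log(n/\epsilon))$ samples, where ROPT is the cost of the best tailored randomized algorithm at the same error. Both terms are needed even on trees.

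## 1 Introduction

We study the number of samples needed to integrate a black-box Lipschitz function over a network or a surface, with additive error at most $\epsilon$. The metric and the measure are known but arbitrary. Worst-case analysis says little here. On a star, a deterministic algorithm may have to sample a constant fraction of the leaves to reach constant accuracy. Some instances are far easier, however. If a function climbs at the maximum rate along a shortest path, two samples determine it on the whole path.

**The Adaptive Framework.** Following Baran, Demaine and Katz [3], we compare an algorithm on each input with the best algorithm for that input.

**Definition 1** *Fix a domain and a measure.* $\mathrm{DOPT}(f,\epsilon)$ *is the least number of samples taken on $f$ by a deterministic algorithm whose error is at most $\epsilon$ on every Lipschitz function.* $\mathrm{ROPT}(f,\epsilon)$ *is the infimum of the expected number of samples taken on $f$, over randomized algorithms whose error on each Lipschitz function is at most $\epsilon$ with probability at least $2/3$.*

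The competitor may know $f$ in advance and only has to verify it. The question is on which domains computing an integral is nearly as cheap as verifying it.

**Related Work.** For the interval, the bounds of [3] are $O(\mathrm{DOPT}\cdot\log(\epsilon^{-1}/\mathrm{DOPT}))$ and $O(\mathrm{ROPT}^{4/3}+\mathrm{ROPT}\cdot\log(1/\epsilon))$, and both are tight. That paper closes by asking for adaptive algorithms, or impossibility results, in two or more dimensions. Gaillard, Gerchinovitz and de Montbrun [10] prove an adaptive bound for monotone functions on an interval with an arbitrary measure. Instance-dependent bounds in higher dimensions are known for certified Lipschitz optimization [2, 19]. We know of no published guarantee relative to DOPT or ROPT for Lipschitz integration on a domain other than an interval.

Several of our tools come from elsewhere. The weight updates follow Littlestone's Winnow [16] and the reweighting method for set cover [5]. Choosing queries whose unexpected answers refute many hypotheses is standard in exact learning [12]. Our counting arguments use the sampling technique of Clarkson and Shor [7]. Minors built from shortest paths have been used to study balls in minor-free graphs [4, 6, 14].

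**Our Results.** Scale the domain to have diameter at most 1. Let $h$ be the Hadwiger number of the graph $G$, that is, the order of its largest clique minor. Let $\nabla\ge1$ be a known upper bound on $|E(H)|/|V(H)|$ over all simple minors $H$ of $G$. One can take $\nabla=3$ for planar graphs and $\nabla=O(h\sqrt{\log h})$ in general [13, 18].

For any $0<\eta\le1/2$, our deterministic algorithm takes

$$O\!\left(\eta^{-3}\,\nabla\cdot\mathrm{DOPT}(f,(1-\eta)\epsilon)\cdot\log\frac{n}{\eta\epsilon}\right)$$

samples (Theorem 1). The constant is absolute, and nothing is assumed about degrees, lengths or the measure. Theorem 2 gives three converses:

- On every graph, some choice of lengths and measure forces an overhead of $\Omega(h)$.
- The product $\nabla\log(n/\epsilon)$ is optimal up to a factor $\log\nabla$.
- With $\eta=0$, the overhead can be $\Omega(\sqrt n)$ even on planar graphs.

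Corollary 1 transfers the algorithm to polyhedral surfaces, including polygons with holes. Up to the slack $\eta$, this answers the deterministic two-dimensional question of [3] for every such surface and every measure.

Against ROPT no slack is needed. On graphs that exclude a fixed minor, $O(\mathrm{ROPT}^2+\mathrm{ROPT}\cdot\log(n/\epsilon))$ samples suffice (Theorem 3). This is tight on trees with $O(1/\epsilon)$ vertices (Theorem 4).

On an interval, each sample splits the problem in two. On a graph it need not, and the best sample may lie far from the region it constrains. Our algorithm therefore does not try to locate the best samples. It keeps a distribution over guesses about them. Lemma 1 shows that, in the absence of a dense minor, a single vertex can stand in for many guesses at many points at once. Sampling that vertex either refutes those guesses or does their work.

## 2 Problem Basics

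Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and nonnegative edge lengths. Let $d(u,v)$ be the length of a shortest path from $u$ to $v$. We allow the two directions of an edge to have different lengths, although all our lower bounds use symmetric lengths.

Problem GRAPH-INTEGRATION:

| | |
|---|---|
| **Given:** | $G$ with its lengths, a probability measure $\mu$ on $V$, $\epsilon>0$, and a black box for $f\colon V\to\mathbb R$ |
| **Such that:** | $f$ is *Lipschitz*: $f(v)-f(u)\le d(u,v)$ for all $u,v$ |
| **Compute:** | $I\in\mathbb R$ with $\lvert I-\int f\,d\mu\rvert\le\epsilon$ |

After scaling, $d\le1$. One sample then suffices for $\epsilon\ge1$, so we assume $\epsilon<1$. All integrals are with respect to $\mu$. Negating $f$ and reversing all edges exchanges upper and lower bounds on $f$, and we call this the *mirror symmetry*.

**Definition 2** *For nonempty $P\subseteq V$, let*

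$$HI_P(x)=\min_{p\in P}\big(f(p)+d(p,x)\big),\qquad LO_P(x)=\max_{p\in P}\big(f(p)-d(x,p)\big).$$

*The* looseness *of $P$ is $g_P=HI_P-LO_P$, and its* area looseness *is $AL(P)=\int g_P$.*

**Proposition 1** *(1) $HI_P$ and $LO_P$ are Lipschitz and agree with $f$ on $P$.*
*(2) Every Lipschitz function that agrees with $f$ on $P$ lies between them.*
*(3) $0\le g_P\le2$, and $g_P$ does not increase when $P$ grows.*

**Proof:** The functions $t+d(p,\cdot)$ and $t-d(\cdot,p)$ are Lipschitz by the triangle inequality. Minima and maxima of Lipschitz functions are Lipschitz. The remaining claims follow directly from the Lipschitz condition and $d\le1$. □

## 3 Proof Sets

As in [3], call $P$ a *proof set* for $(f,\epsilon)$ if one output is correct for all Lipschitz functions that agree with $f$ on $P$.

**Proposition 2** *A nonempty set $P$ is a proof set if and only if $AL(P)\le2\epsilon$. The smallest proof set has size* $\mathrm{DOPT}(f,\epsilon)$.

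**Proof:** By Proposition 1, the extreme integrals consistent with the samples are $\int LO_P$ and $\int HI_P$. A correct deterministic algorithm can stop only at a proof set. Conversely, an algorithm can sample a proof set for $f$, stop if the values match $f$, and otherwise sample every vertex. □

For randomized algorithms we use the following standard fact about certificates (compare [1]).

**Proposition 3** *Let $f$ and $f'$ be Lipschitz with $|\int f-\int f'|>2\epsilon$. On input $f$, a correct randomized algorithm samples a vertex where $f\ne f'$ with probability at least $1/3$. In particular,* $\mathrm{ROPT}\ge1/3$.

**Proof:** Run the algorithm on both inputs with the same random choices. With probability at least $1/3$ both outputs are correct. They then differ, so such a vertex was sampled. For the last claim take $f'=f+3\epsilon$. □

We now prove the lemma that supplies substitutes for the points of an unknown proof set. A *cone* is a function $C_w=t_w+d(q_w,\cdot)$ with $q_w\in V$ and $t_w\in\mathbb R$. Given a probability distribution $y$ on a finite family of cones and $0<p\le1$, define the quantile

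$$U_p(x)=\min\{t: y\{w:C_w(x)\le t\}\ge p\}.$$

It is nondecreasing in $p$ and satisfies

$$y\{w:C_w(x)<U_p(x)\}<p\le y\{w:C_w(x)\le U_p(x)\}.\tag{1}$$

It is also Lipschitz, because $C_w(u)\le t$ implies $C_w(v)\le t+d(u,v)$.

**Lemma 1** *Let $0<b\le1$, $0<\delta\le1$, $r>0$ and $a=b\delta/(100\nabla)$. Let $\beta$ be a probability distribution on vertices $x$ that satisfy $U_b(x)-U_a(x)\le r$. Then some vertex $v$ satisfies*

$$\beta\{x:\ U_a(v)+d(v,x)\le U_b(x)+\delta r\}\ge a.$$

**Proof:** We assume that no such vertex exists and build a dense minor. Put

$$D(u,v)=d(u,v)+U_a(u)-U_a(v),\qquad c_w(v)=C_w(v)-U_a(v),$$

$$e_x(v)=U_a(v)+d(v,x)-U_b(x).$$

Since $U_a$ is Lipschitz, $D\ge0$. By (1) and our assumption, every vertex $v$ satisfies

$$y\{w:c_w(v)<0\}<a,\qquad \beta\{x:e_x(v)\le\delta r\}<a.\tag{2}$$

The triangle inequality gives

$$c_w(v)\le c_w(u)+D(u,v),\qquad e_x(u)\le D(u,v)+e_x(v).\tag{3}$$

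Both are equalities if $u$ precedes $v$ on a shortest path from $q_w$ to $x$.

Call $(w,x)$ *linked* if $x$ is in the support of $\beta$ and $C_w(x)\le U_b(x)$. For each linked pair, fix a shortest path from $q_w$ to $x$. Along this path $c_w$ is nondecreasing and at most $r$, and $c_w+e_x=C_w(x)-U_b(x)\le0$.

The *head* of the path is its initial part on which $c_w<-\delta r$, and the *tail* is the rest. Either may be empty. On the tail we have $e_x\le\delta r$. The *checkpoints* of the path are the following vertices, when they exist:

- the last vertex of the head;
- for each integer $m$, the last tail vertex with $m\delta r\le c_w<(m+1)\delta r$.

Only $-1\le m\le1/\delta$ can occur, so there are at most $1/\delta+3$ checkpoints.

Let $s=\lfloor10\nabla/b\rfloor$, so that $sa\le\delta/10$. Draw $w_1,\dots,w_s$ from $y$ and $x_1,\dots,x_s$ from $\beta$, all independently. Write $c_i=c_{w_i}$ and $e_j=e_{x_j}$. Call $(i,j)$ *clean* if $(w_i,x_j)$ is linked and its path has two properties:

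- $c_{i'}\ge0$ at every checkpoint, for all $i'\ne i$;
- $e_{j'}>\delta r$ at the first tail vertex, if there is one, for all $j'\ne j$.

By (1), a pair is linked with probability at least $b$. Condition on a linked pair $(w_i,x_j)$. By (2), it fails to be clean with probability at most $(1/\delta+4)sa\le1/2$. We may therefore fix an outcome with at least $bs^2/2$ clean pairs.

The path of a clean pair $(i,j)$ has the following properties.

(a) *On the head, $c_i<c_{i'}$ for all $i'\ne i$.* Let $v$ be a head vertex and $z$ the last one. By (3),
$$c_{i'}(v)\ge c_{i'}(z)-D(v,z)>c_i(z)-D(v,z)=c_i(v).$$

(b) *On the tail, $e_j<e_{j'}$ for all $j'\ne j$.* Let $v$ be a tail vertex and $z$ the first one. By (3),
$$e_{j'}(v)\ge e_{j'}(z)-D(z,v)>e_j(z)-D(z,v)=e_j(v).$$

(c) *On the tail, $c_{i'}\ge-\delta r$ for all $i'$.* For $i'=i$ this is the definition of the tail. Otherwise, a tail vertex $v$ has a checkpoint $z$ at or after it with $D(v,z)=c_i(z)-c_i(v)<\delta r$. Then $c_{i'}(v)\ge c_{i'}(z)-D(v,z)>-\delta r$.

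Now consider clean pairs only. Heads with different $i$ are disjoint by (a). Tails with different $j$ are disjoint by (b). No tail meets any head, by (c).

If a head is empty, the tail contains $q_{w_i}$, so this happens for at most one pair with a given $i$. If a tail is empty, the head contains $x_j$, so this happens for at most one pair with a given $j$. Discard these pairs, of which there are at most $2s$.

For each $i$, the remaining heads all contain $q_{w_i}$, so their union is connected. For each $j$, the remaining tails all contain $x_j$, so their union is connected too. These unions are pairwise disjoint. Contracting the nonempty ones gives a minor on at most $2s$ vertices, with a distinct edge for each remaining clean pair. Hence

$$bs^2/2\le2s+2s\nabla\le4s\nabla,$$

so $bs\le8\nabla$. But $bs>10\nabla-b\ge9\nabla$, a contradiction. □

## 4 Deterministic Algorithm and Analysis

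Throughout, $P$ is the set of vertices sampled so far. We first sample one vertex and subtract its value from $f$, so that $|f|\le1$. The value is added back to the output.

The main procedure takes an estimate $k$ of the size of a proof set. Its parameters are

$$\delta=\frac{\eta}{100},\qquad b=\frac\delta k,\qquad a=\frac{b\delta}{100\nabla},\qquad \Lambda=\log_2\frac{8n}{\delta\epsilon},\qquad \alpha=\frac{\delta\epsilon}{\Lambda}.$$

A *guess* is a pair $w=(q,\tau)$, where $q\in V$ and $\tau\in(-1-\delta\epsilon,1]$ is a multiple of $\delta\epsilon$. It is *true* if $\tau\le f(q)<\tau+\delta\epsilon$. The set $W$ of guesses has $\ln|W|\le\Lambda$. Each guess has an upper and a lower cone,

$$C^+_w(x)=\tau+\delta\epsilon+d(q,x),\qquad C^-_w(x)=\tau-d(x,q).$$

If $w$ is true, then $C^-_w\le f\le C^+_w$.

The procedure keeps a probability distribution $y$ on $W$. For the current $y$, let $U_p$ be the quantile of the upper cones. Its mirror image is

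$$L_p(x)=\max\{t:y\{w:C^-_w(x)\ge t\}\ge p\}.$$

We need sets of prescribed measure. We therefore regard each vertex $v$ as an interval of *points* of total measure $\mu(v)$, and evaluate functions at a point by evaluating them at its vertex.

The distribution changes in two ways. Each update ends by rescaling $y$ to have total weight 1.

- REFUTE$(v)$ sets $y_w=0$ whenever $f(v)\notin[C^-_w(v),C^+_w(v)]$.
- PROMOTE$(X)$ multiplies each $y_w$ by $1+ka\pi_w$. Here $\pi_w$ is the fraction of points $x\in X$ at which $C^+_w(x)<U_b(x)$ or $C^-_w(x)>L_b(x)$.

The next procedure improves the upper bounds on a set $R$ of points at a scale $r$.

**Procedure** UPPER-SWEEP$(R,r)$:

Set $S\leftarrow R$. While $\mu(S)\ge2\alpha/r$, let $S'=\{x\in S:U_b(x)-U_a(x)>r\}$ and perform the first of these steps that applies.

**1.** If some vertex $v$ has $L_a(v)>U_a(v)$, sample $v$ and call REFUTE$(v)$.

**2.** If $\mu(S')\ge\alpha/r$, choose $X\subseteq S'$ of measure $a\alpha/r$. Call PROMOTE$(X)$ and remove $X$ from $S$.

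**3.** Otherwise, choose a vertex $v$ and a set $X\subseteq S\setminus S'$ of measure $a\alpha/r$ such that $U_a(v)+d(v,x)\le U_b(x)+\delta r$ for all $x\in X$. Sample $v$. If $f(v)>U_a(v)$, call REFUTE$(v)$. If not, call PROMOTE$(X)$ and remove $X$ from $S$.

In step 3 we have $\mu(S\setminus S')\ge\alpha/r$. So $v$ and $X$ exist by Lemma 1, with $\beta$ the normalized measure on $S\setminus S'$.

LOWER-SWEEP is the mirror image. It uses $S'=\{x\in S:L_a(x)-L_b(x)>r\}$. Its step 3 requires $L_a(v)-d(x,v)\ge L_b(x)-\delta r$ on $X$, and calls REFUTE if $f(v)<L_a(v)$.

**Procedure** CERTIFY$(k,\epsilon,\eta)$:

**1.** Make $y$ uniform. Let $R$ be the set of all points, and let $r_0$ be the power of two in $(\delta\epsilon/2,\delta\epsilon]$.

**2.** For $r=r_0,2r_0,\dots,1,2$, run UPPER-SWEEP$(R,r)$ and LOWER-SWEEP$(R,r)$. Then *retire* from $R$ every point with $g_P\le r$.

The procedure aborts if all weights become zero, or if the sweeps would take more than $37\Lambda/(a\delta)$ iterations in total. There are at most $\Lambda$ scales, and a completed run retires every point.

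**Algorithm** GRAPH-INTEGRATE:

**1.** Run CERTIFY$(k,\epsilon,\eta)$ for $k=1,2,4,\dots$ until $AL(P)\le2\epsilon$.

**2.** Output $\int(HI_P+LO_P)/2$.

By Propositions 1 and 2, the output is correct.

**Theorem 1** *For $0<\eta\le1/2$,* GRAPH-INTEGRATE *takes*
$$O\big(\eta^{-3}\nabla\cdot\mathrm{DOPT}(f,(1-\eta)\epsilon)\cdot\log(n/(\eta\epsilon))\big)$$
*samples. Its number of arithmetic operations is polynomial in $n$, $\nabla$, $1/\epsilon$ and $1/\eta$.*

Suppose that $k\ge\mathrm{DOPT}(f,(1-\eta)\epsilon)$, and let $Q$ be a smallest proof set for that accuracy. List the true guesses at the vertices of $Q$ as $w_1,\dots,w_k$, with repetitions if needed. Put

$$F^+=\min_iC^+_{w_i},\qquad F^-=\max_iC^-_{w_i},\qquad \Delta=F^+-F^-.$$

Then $0\le\Delta\le g_Q+2\delta\epsilon$, so

$$\int\Delta\le2(1-\eta)\epsilon+2\delta\epsilon\le2\epsilon.\tag{4}$$

We analyze CERTIFY with its iteration limit removed, and show that the limit is respected. True guesses are never refuted, so the weights do not all vanish.

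Call a point $x$ *mispredicted* at a given moment if $U_b(x)>F^+(x)$ or $L_b(x)<F^-(x)$. Let $M$ and $T$ count the calls to REFUTE and PROMOTE. Let $\Xi$ be the sum, over the calls PROMOTE$(X)$, of the fraction of $X$ that is mispredicted just before the call.

**Lemma 2** *At all times, $M+\Xi/2\le\Lambda/a+2\delta T$.*

**Proof:** The potential $\Phi=\sum_{i=1}^k\ln y_{w_i}$ is initially at least $-k\Lambda$ and is never positive.

Whenever REFUTE$(v)$ is called, we have $f(v)>U_a(v)$ or $f(v)<L_a(v)$. By (1) and its mirror image, the call deletes weight at least $a$. Rescaling then raises $\Phi$ by at least $ka$.

Consider a call PROMOTE$(X)$ with mispredicted fraction $\xi$. Each mispredicted point is counted in some $\pi_{w_i}$, so $\sum_i\pi_{w_i}\ge\xi$. By (1) and its mirror image, $\sum_wy_w\pi_w\le2b$. Since $ka\le1$ and $\ln(1+z)\ge z/2$ on $[0,1]$, the change in $\Phi$ is at least

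$$ka\xi/2-k\ln(1+2kab)\ge ka(\xi/2-2\delta).$$

Summing over all updates gives $ka(M+\Xi/2-2\delta T)\le k\Lambda$. □

Each promotion in a sweep removes a fixed positive measure from $S$. So $T$ is finite, and by Lemma 2 the run terminates.

Let $R_r$ be the set $R$ at the start of scale $r$. Let $B_r\subseteq R_r$ consist of the points that, in either sweep at that scale, were left in $S$ at the end or were mispredicted just before their set $X$ was promoted.

**Lemma 3** *If $x\in R_r\setminus B_r$ and $\Delta(x)\le r$, then $g_P(x)\le\Delta(x)+2\delta r$ after the two sweeps at scale $r$.*

**Proof:** Consider the start of the iteration in which the upper sweep removed $x$. Step 1 did not apply, so $L_b\le L_a\le U_a$. Since $x$ was not mispredicted,

$$U_b(x)-U_a(x)\le U_b(x)-L_b(x)\le\Delta(x)\le r.$$

So $x\notin S'$, and $x$ was removed in step 3. The vertex $v$ sampled in that step gives

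$$HI_P(x)\le f(v)+d(v,x)\le U_a(v)+d(v,x)\le U_b(x)+\delta r\le F^+(x)+\delta r.$$

In the same way, the lower sweep gives $LO_P(x)\ge F^-(x)-\delta r$. □

**Lemma 4** *If $k\ge\mathrm{DOPT}(f,(1-\eta)\epsilon)$, then* CERTIFY$(k,\epsilon,\eta)$ *does not abort, and it ends with $AL(P)\le2\epsilon$.*

**Proof:** Put $Y=\sum_r r\mu(R_r)$ and $Z=\sum_r r\mu(B_r)$. The sets promoted within one sweep are disjoint subsets of $R_r$, and each has $r\mu(X)=a\alpha$. Hence $a\alpha T\le2Y$. Each sweep leaves measure less than $2\alpha/r$ in $S$. By Lemma 2,

$$Z\le4\alpha\Lambda+a\alpha\,\Xi\le6\alpha\Lambda+4\delta a\alpha T\le6\delta\epsilon+8\delta Y.\tag{5}$$

By Lemma 3, a point of $R_r\setminus B_r$ with $\Delta\le r/2$ is retired at scale $r$. Thus $\mu(R_{2r})\le\mu(B_r)+\mu\{\Delta>r/2\}$. For each $x$, the sum of $2r$ over the scales $r<2\Delta(x)$ is at most $8\Delta(x)$. Using (4) and (5),

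$$Y\le r_0+2Z+8\int\Delta\le16\epsilon+13\delta\epsilon+16\delta Y.$$

Since $\delta\le1/200$, this gives $Y\le18\epsilon$. Then (5) gives $Z\le150\delta\epsilon$.

It follows that $T\le2Y/(a\alpha)\le36\Lambda/(a\delta)$. By Lemma 2, $M\le73\Lambda/a\le\Lambda/(a\delta)$. Every iteration makes exactly one update, so the iteration limit is respected.

Finally, let $x$ be retired at scale $r$, so that $g_P(x)\le r$. If $x\notin B_r$, then $g_P(x)\le\Delta(x)+2\delta r$. This follows from Lemma 3 when $\Delta(x)\le r$, and from $g_P(x)\le r$ otherwise. Therefore

$$AL(P)\le\int\Delta+2\delta Y+Z\le2(1-\eta)\epsilon+188\delta\epsilon\le2\epsilon.\qquad\square$$

**Proof of Theorem 1:** Each iteration takes at most one sample. A call to CERTIFY therefore takes $O(\Lambda/(a\delta))=O(\eta^{-3}\nabla k\Lambda)$ samples. By Lemma 4, the last call has $k\le2\,\mathrm{DOPT}(f,(1-\eta)\epsilon)\le2n$. Summing the geometric series gives the sample bound.

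The number of guesses is polynomial, and the vertex in step 3 can be found by trying all vertices. The sets of points are finite unions of intervals, and each iteration needs at most one new endpoint. So the number of operations is polynomial. □

Because $n$ enters the sample bound only through its logarithm, we can afford to discretize a continuous domain. Definitions 1 and 2 apply to such a domain without change, and the samples of a correct deterministic algorithm again satisfy $AL(P)\le2\epsilon$.

**Corollary 1** *Let $\Sigma$ be a connected surface of Euler genus $\gamma$, possibly with boundary, made of $N$ flat triangles in a Euclidean space. Give it its geodesic metric, of diameter at most 1, and any Borel probability measure. Then there is a deterministic algorithm that integrates every Lipschitz function on $\Sigma$ to within $\epsilon$ using*
$$O\big(\eta^{-3}\sqrt{\gamma+1}\cdot\mathrm{DOPT}(f,(1-\eta)\epsilon)\cdot\log(N/(\eta\epsilon))\big)$$
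*samples.*

**Proof:** Let $\zeta=\eta\epsilon/8$. Choose a set $V_0$ of $O(N/\zeta^2)$ points such that every point of $\Sigma$ is within $\zeta$ of $V_0$. Join each pair in $V_0$ by a shortest path. Such a path meets each triangle in at most one segment. Place vertices at $V_0$, at the endpoints of the segments and at their crossings. This gives a graph $G$ embedded in $\Sigma$, with $(N/\zeta)^{O(1)}$ vertices and diameter at most 2.

By Euler's formula, a simple minor of $G$ with $m$ vertices has at most $\min(3m+3\gamma,m^2/2)$ edges. So we may take $\nabla=O(\sqrt{\gamma+1})$.

Distances in $G$ are at least those in $\Sigma$, with equality on $V_0$. In particular, $f$ is Lipschitz on $G$. Move the measure to nearest points of $V_0$. Looseness on $\Sigma$ has Lipschitz constant at most 2, so this changes its integral by at most $2\zeta$. Hence $AL_\Sigma(P)\le AL_G(P)+2\zeta$ for every set $P$ of vertices.

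Conversely, let $Q$ be a proof set on $\Sigma$ for accuracy $(1-\eta)\epsilon$, and move its points to nearest points of $V_0$ to obtain $Q'$. This increases looseness by at most $4\zeta$, so

$$AL_G(Q')\le2(1-\eta)\epsilon+6\zeta\le2(1-\eta/2)(\epsilon-\zeta).$$

Now apply Theorem 1, after rescaling, with accuracy $\epsilon-\zeta$ and slack $\eta/2$. □

Asymmetric lengths also cover monotone functions from a directed acyclic graph to $[0,1]$. For an arc requiring $f(u)\le f(v)$, use length 1 from $u$ to $v$ and length 0 back. Add a vertex $o$ with $f(o)=0$ and such an arc from $o$ to every other vertex. This raises $\nabla$ by at most 1, and Theorem 1 applies.

We now show that Theorem 1 cannot be improved by much.

**Theorem 2** *The following hold with symmetric lengths.*

*(1) Let $G$ be any connected graph with a $K_h$ minor, where $h\ge8$, and let $\epsilon\le1/(3h)$. There are lengths and a measure on $G$ for which every algorithm, even a randomized one, takes $\Omega(h)$ samples in expectation on some $f$ with* $\mathrm{DOPT}(f,0)\le2$.

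*(2) For all integers $t\ge2$ and $m\ge1$, there are a domain with $\nabla=2t+2$ and an $\epsilon$ with $\log(n/\epsilon)=\Theta(m\log t)$ for which every deterministic algorithm takes at least $(t-1)m$ samples on some $f$ with* $\mathrm{DOPT}(f,0)\le3$.

*(3) There are planar graphs and accuracies $\epsilon=\Theta(1)$ for which every deterministic algorithm takes $\Omega(\sqrt n)$ samples on some $f$ with* $\mathrm{DOPT}(f,\epsilon)\le2$.

**Proof:** (1) Let $t=\lfloor h/2\rfloor$. Partition $V$ into $2t$ connected, pairwise adjacent classes, and call $t$ of them left and the others right. Give an edge length 0 within a class, length $1/2$ between a left and a right class, and length 1 otherwise. Give each left class measure $1/t$.

For distinct right classes $q$ and $q'$, let $f_{q,q'}$ be $-1/2$ on $q$, $1/2$ on $q'$, and 0 elsewhere. One sample in $q$ and one in $q'$ determine this function on all left classes.

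Raising the zero function to $1/2$ on one left class changes its integral by more than $2\epsilon$. By Proposition 3, the algorithm run on the zero function samples each left class with probability at least $1/3$. Its number $J$ of samples thus has $\mathbb E\min(J,t)\ge t/3$. With $m=\lfloor t/4\rfloor$, it follows that $\mathbb E\min(J,m)\ge m/3$.

Choose $(q,q')$ uniformly at random. Given the run on the zero function, its first $\min(J,m)$ samples avoid both classes with probability at least $1/2$. In that case they are also taken on $f_{q,q'}$. The expected cost on $f_{q,q'}$ is therefore at least $m/6$.

(2) Take the complete $t$-ary tree of depth $m$. Create two vertices $p^\uparrow$ and $p^\downarrow$ for each non-root node $p$, and one more vertex $z$. Draw the following arcs:

- $p^\uparrow\to q^\uparrow$ and $q^\downarrow\to p^\downarrow$, when $q$ is the non-root parent of $p$;
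- $p^\uparrow\to q^\downarrow$, when $p$ and $q$ are distinct siblings;
- $\ell^\downarrow\to z$, for each leaf $\ell$.

Let $\psi(p^\uparrow)=-\mathrm{depth}(p)$, $\psi(p^\downarrow)=\mathrm{depth}(p)$ and $\psi(z)=m+1$. Turn each arc into an undirected edge whose length is the increase of $\psi$ along it. All lengths are at least 1, and the diameter is at most $4m+2$. Let $\mu$ be uniform on the vertices $\ell^\downarrow$ for leaves $\ell$, and let $\epsilon=t^{-m}/3$. After scaling to diameter at most 1, we have $\log(n/\epsilon)=\Theta(m\log t)$.

For each internal node, form a bag containing $z$ and the vertices of that node and its children. These bags form a tree decomposition of width at most $2t+2$, so $\nabla=2t+2$ is valid.

For a leaf $\ell$, let $f_\ell$ be $\psi-1$ on the vertices reachable along arcs from $\ell^\uparrow$, and $\psi$ elsewhere. No arc leaves the reachable set, so $f_\ell$ is Lipschitz. Count $\ell$ as its own ancestor. The reachable vertices are $z$, the $p^\uparrow$ with $p$ an ancestor of $\ell$, and the $p^\downarrow$ with $p$ not an ancestor of $\ell$. Samples at $\ell^\uparrow$, $\ell^\downarrow$ and $z$ determine $f_\ell$ on the support of $\mu$.

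A sample at $p^\uparrow$ or $p^\downarrow$ reveals only whether $p$ is an ancestor of $\ell$. The adversary keeps a current node, initially the root, and a set of its live children. If $p$ lies in the subtree of a live child, the adversary answers no and discards that child. Every other sample has the same answer for all leaves under live children. When one live child remains, it becomes the current node, with all its children live.

After fewer than $(t-1)m$ samples, two leaves $\ell$ and $\ell'$ are still possible. Both $f_\ell$ and $\max(f_\ell,f_{\ell'})$ then agree with all answers, and their integrals differ by $t^{-m}>2\epsilon$. So the algorithm cannot have stopped.

(3) Let $m\ge2$, and take vertices $o$, $x_i$ and $v_{ij}$ for $1\le i,j\le m$. Join each $v_{ij}$ to $o$ and to $x_i$ by unit edges. This graph is planar and has diameter 4. Let $\mu$ be uniform on the $v_{ij}$, and let $\epsilon=1-1/m$ before scaling.

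Let $f_i$ be 2 at $x_i$, 1 at each $v_{ij}$, and 0 elsewhere. Then $\{o,x_i\}$ is a proof set for $(f_i,\epsilon)$. For the zero function, each unsampled $v_{ij}$ has looseness at least 2, so the algorithm takes at least $m$ samples on it. The first $m-1$ of them miss the support of some $f_i$. The algorithm therefore takes at least $m$ samples on that $f_i$. □

Let $\kappa(G,\epsilon)$ be the least number such that, for every measure on $G$ and all lengths of diameter at most 1, some deterministic algorithm with error at most $\epsilon$ takes at most $\kappa(G,\epsilon)\cdot\mathrm{DOPT}(f,\epsilon/2)$ samples on every $f$. Theorems 1 and 2(1) give the following.

**Corollary 2** *If $G$ has Hadwiger number $h\ge8$ and $\epsilon\le1/(3h)$, then*
$$\Omega(h)\le\kappa(G,\epsilon)\le O\big(h\sqrt{\log h}\,\log(n/\epsilon)\big).$$

## 5 Algorithm GRAPH-MC-INTEGRATE

In this section and the next, $G$ has Hadwiger number at most a fixed $h$, and constants may depend on $h$. As in [3], we first narrow down $f$ deterministically and then estimate what remains by random sampling.

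**Procedure** GAP-SAMPLE$(P)$:

**1.** Choose a vertex $x$ with probability $\mu(x)g_P(x)/AL(P)$ and evaluate $f(x)$, leaving $P$ unchanged.

**2.** Return $\int LO_P+AL(P)\cdot(f(x)-LO_P(x))/g_P(x)$.

**Proposition 4** *If $AL(P)>0$, the value returned has mean $\int f$ and variance at most $AL(P)^2/4$.*

**Proof:** Since $f=LO_P$ wherever $g_P=0$, the mean is $\int LO_P+\int(f-LO_P)$. The value always lies in an interval of length $AL(P)$. □

Let $K_0=K_0(h)$ be the constant in Lemma 5 below.

**Algorithm** GRAPH-MC-INTEGRATE:

**1.** Sample one vertex.

**2.** For $k=1,2,4,\dots$, run CERTIFY$(\lceil K_0k\rceil,288k\epsilon,1/2)$ if $288k\epsilon<1$. Then leave the loop if $AL(P)\le576k\epsilon$.

**3.** If $AL(P)=0$, output $\int LO_P$. Otherwise output the average of $\lceil(AL(P)/\epsilon)^2\rceil$ independent calls to GAP-SAMPLE$(P)$.

The output has variance at most $\epsilon^2/4$. By Chebyshev's inequality, it is correct with probability at least $3/4$.

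## 6 Performance Analysis

**Theorem 3** *On graphs of bounded Hadwiger number,* GRAPH-MC-INTEGRATE *always takes*
$$O\big(\mathrm{ROPT}(f,\epsilon)^2+\mathrm{ROPT}(f,\epsilon)\cdot\log(n/\epsilon)\big)$$
*samples.*

The proof converts a randomized verifier into a proof set of comparable size for a larger error.

**Lemma 5** *There is a constant $K_0=K_0(h)$ such that, with* $\rho=\mathrm{ROPT}(f,\epsilon)$, *we have* $\mathrm{DOPT}(f,144\rho\epsilon)\le K_0\rho$.

We use two known results.

- **Separators** (Davies, Rzążewski, Spalding-Jamieson and Walczak [8], repairing an argument of Lee [15]). Consider the intersection graph of a family of at least two connected vertex sets in a graph that excludes a fixed minor. If it has $m$ edges, then deleting $O(\sqrt m)$ vertices leaves components that each contain at most $2/3$ of its vertices.
- **Nets** (Haussler and Welzl [11]). Consider a family of subsets of a finite set $S$, with VC dimension at most $d_0$, each of size at least $|S|/C$. Then some subset of $S$, of size bounded in terms of $d_0$ and $C$ alone, meets every member of the family.

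Take a finite numbered family of *sites*. Each site $s$ lies at a vertex $q_s$ and has the cone $C_s=f(q_s)+d(q_s,\cdot)$. Several sites may share a vertex. At each vertex $x$, order the sites by $C_s(x)$, breaking ties by their numbers. These orders have the following property.

$(*)$ *If $v$ lies on a shortest path from $q_s$ to $x$, and $s'$ precedes $s$ at $v$, then $s'$ precedes $s$ at $x$.*

Indeed, $C_{s'}(x)\le C_{s'}(v)+d(v,x)\le C_s(v)+d(v,x)=C_s(x)$, and a tie at $x$ forces a tie at $v$.

A *leading pair* of a set $S$ of sites consists of the first two members of $S$ in the order at some vertex.

**Proposition 5** *A set $S$ of sites has at most $2\nabla|S|$ leading pairs.*

**Proof:** The *cell* of $s\in S$ is the set of vertices at which $s$ is first in $S$. By $(*)$, it is either empty or a connected set containing $q_s$.

Suppose that $s$ is first and $s'$ is second at $x$. By $(*)$, a shortest path from $q_{s'}$ to $x$ stays within their two cells. If the cell of $s'$ is nonempty, the two cells are therefore adjacent. Contracting the cells shows that there are at most $\nabla|S|$ such pairs. If the cell of $s'$ is empty, then $q_{s'}$ lies in the cell of $s$, so $s'$ determines $s$. There are at most $|S|$ pairs of this kind. □

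The next proposition is a graph analogue of Matoušek's shallow cuttings [17]. The recursive splitting in its proof follows Frederickson [9].

**Proposition 6** *There is a positive integer $C=C(h)$ with the following property. Suppose there are $m$ sites, let $2\le j\le m$, and let $N(x)$ be the set of the first $j$ sites at $x$. Then there are at most $\max(1,6m/(Cj))$ sets of sites, called* pieces, *each of size at most $Cj$, such that every $N(x)$ lies in a piece. For each piece, $O(1)$ sites suffice to meet all the sets $N(x)$ that it contains.*

**Proof:** Ignore the sites that belong to no $N(x)$. Join two sites if they lie in a common $N(x)$. By $(*)$, each set $\{x:s\in N(x)\}$ is connected. So the separator theorem applies to this graph and to its induced subgraphs.

We first count the edges induced by a set $S$ of sites. Keep each member of $S$ independently with probability $1/j$. A given edge becomes a leading pair of the kept set with probability at least $j^{-2}(1-1/j)^{j-2}\ge1/(3j^2)$. By Proposition 5, the expected number of leading pairs is at most $2\nabla|S|/j$. Thus $S$ induces at most $6\nabla j|S|$ edges.

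A set of $\sigma\ge2$ sites therefore has a separator of size at most $c\sqrt{j\sigma}$, for some $c=c(h)\ge1$. Group the remaining components into two sides of size at most $2\sigma/3$, and add the separator to both. Each of the two resulting sets has size at least $\sigma/3$, and every clique lies in one of them.

Let $C=\lceil600c^2\rceil$ and $t=Cj$. Split recursively as long as the size exceeds $t$. Each such split produces strictly smaller sets. The final sets are the pieces. Every $N(x)$ is a clique, so it lies in a piece.

We claim that a set of size $\sigma\ge t/3$ produces pieces of total size at most $2\sigma-\sqrt{t\sigma/3}$. This is clear when $\sigma\le t$. When $\sigma>t$, induction bounds the total by

$$2\sigma+2c\sqrt{j\sigma}-\tfrac{2}{\sqrt3}\sqrt{t\sigma/3}\le2\sigma-\sqrt{t\sigma/3},$$

where we used $(2/\sqrt3-1)\sqrt{200}>2$. If any split occurs, all pieces have size at least $t/3$, so there are at most $6m/t$ of them.

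Finally, suppose that the sets $N(x)$ shatter a set $S$ of sites. Then every pair in $S$ is a leading pair of $S$, so $|S|\le4\nabla+1$ by Proposition 5. Each $N(x)$ contains at least a $1/C$ fraction of any piece in which it lies. The theorem on nets gives the last claim. □

**Proof of Lemma 5:** Take a correct algorithm whose expected cost on $f$ is at most $2\rho$. Let $\lambda(v)$ be the probability that it samples $v$ on input $f$. Then $1/3\le\sum_v\lambda(v)\le2\rho$.

Set $j=n+1$ and $K=4Cj$, and place $\lceil K\lambda(v)\rceil$ sites at each vertex $v$. Since $\rho\ge1/3$, the number $m$ of sites satisfies

$$K/3\le m\le2K\rho+n\le3K\rho.$$

Proposition 6 gives at most $72\rho$ pieces, each of size at most $K/4<m$. It also gives $O(\rho)$ sites that meet every $N(x)$. Let $Q^+$ be the set of their vertices.

For a piece $S$, define $f_S=\min_{s\notin S}C_s$. This function is Lipschitz and at least $f$. It can differ from $f$ only at vertices with no site outside $S$. The sum of $\lambda$ over those vertices is at most $|S|/K\le1/4$. By Proposition 3,

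$$\int(f_S-f)\le2\epsilon.$$

For any $x$, choose a piece $S\supseteq N(x)$. Some site of $N(x)$ lies at a vertex of $Q^+$, and at $x$ it precedes every site outside $S$. Hence $HI_{Q^+}(x)\le f_S(x)$. It follows that

$$\int(HI_{Q^+}-f)\le\sum_S\int(f_S-f)\le144\rho\epsilon.$$

The mirror argument gives a set $Q^-$ of size $O(\rho)$ with $\int(f-LO_{Q^-})\le144\rho\epsilon$. So $AL(Q^+\cup Q^-)\le288\rho\epsilon$, and Proposition 2 completes the proof. □

**Proof of Theorem 3:** If $288k\epsilon\ge1$, the loop ends because $AL(P)\le2$. Otherwise, Lemmas 4 and 5 show that it ends once $k\ge\rho$. The final value of $k$ is thus at most $\max(1,2\rho)\le3\rho$. Step 2 takes $O(\rho\log(n/\epsilon))$ samples in total, and step 3 takes $O(\rho^2)$. □

## 7 Randomized Lower Bounds

Both terms in Theorem 3 are needed on trees. In particular, the exponent $4/3$ for the interval does not extend to them. Throughout this section, $k\ge4$ is an integer and $0<\epsilon\le1/(36k^2)$. The first construction is a discrete version of one in [3].

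**Lemma 6** *Let $m=\lfloor1/(3k\sqrt\epsilon)\rfloor$. On a path with $km$ edges, there is a family of functions with* $\mathrm{DOPT}(f,0)\le2k+2$ *such that every algorithm takes $\Omega(k\log m)$ samples in expectation on some member.*

**Proof:** Give each edge length $1/(km)$ and let $\mu$ be uniform. Divide the path into $k$ blocks of $m\ge2$ edges. A member of the family starts at 0, is flat on one edge in each block, and has slope 1 on all other edges. It is determined by samples at the ends of the path and at the ends of the flat edges.

Moving one flat edge changes the integral by at least $1/(km(km+1))>2\epsilon$. A sample only compares the position of one flat edge with a threshold. Once its random choices are fixed, the algorithm is therefore a binary decision tree whose leaves are boxes in $\{1,\dots,m\}^k$. On a box with more than one element, any output is correct for at most half of the elements.

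On a uniformly random member, a correct algorithm must thus reach a one-element box with probability at least $1/3$. The probability of doing so within $(k/2)\log_2m$ samples is at most $m^{-k/2}\le1/4$. So it takes more samples than this with probability at least $1/12$. □

**Lemma 7** *On a star with $k^2$ leaves, there is a family of functions with* $\mathrm{ROPT}(f,\epsilon)=O(k)$ *such that every algorithm takes $\Omega(k^2)$ samples in expectation on some member.*

**Proof:** Give each edge length $\ell=10k\epsilon\le1/2$, and let $\mu$ be uniform on the leaves. The family consists of the functions that are 0 at the center and $\pm\ell$ at each leaf.

To verify a member $f$, sample the center and $40k$ independent random leaves. Output $\int f$ if all values match, and otherwise sample everything. Suppose that a Lipschitz function $f'$ vanishes at the center and has $|\int f'-\int f|>\epsilon$. Then it differs from $f$ on more than an $\epsilon/(2\ell)=1/(20k)$ fraction of the leaves. It escapes detection with probability at most $e^{-2}<1/3$. Hence $\mathrm{ROPT}(f,\epsilon)\le40k+1$.

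Now choose the signs uniformly at random, and suppose that an algorithm takes at most $k^2/20$ samples in expectation. With probability at least $9/10$, it leaves at least $k^2/2$ leaves unsampled. Given such a run, the possible values of the integral are $20\epsilon/k$ apart, and each has probability at most $\sqrt2/k$. An output is correct for at most $k/10+1$ of them, hence with probability less than $1/2$. The overall success probability is at most $1/10+1/2<2/3$. □

**Theorem 4** *For every integer $k\ge4$ and every $0<\epsilon\le1/(36k^2)$, there are a tree with $O(1/\epsilon)$ vertices and a family of functions on it with* $\mathrm{ROPT}(f,\epsilon)=O(k)$, *such that every algorithm takes $\Omega(k^2+k\log(1/\epsilon))$ samples in expectation on some member.*

**Proof:** With $m$ as in Lemma 6, we have $k\log(1/\epsilon)=O(k\log m+k\log k)=O(k\log m+k^2)$. Use whichever of Lemmas 6 and 7 gives the larger bound. □

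## 8 Conclusion

Adaptive Lipschitz integration does not depend on the order structure of the interval. Excluding a minor suffices, whatever the lengths and the measure. On any graph, the largest clique minor determines the worst overhead up to logarithmic factors.

Three quantitative questions remain. We do not know whether $\log(n/\epsilon)$ in Theorem 1 can be replaced by $\log(1/\epsilon)$. A factor $\log\nabla$ separates that theorem from Theorem 2(2). The best dependence on the slack $\eta$ is also open.
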